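# A Short Proof of the Power–Backlog Tradeoff for Energy Optimal Wireless Control

Claude

*Autonomous unpublished manuscript*

***Abstract*— We give a short proof of Neely's theorem on minimum energy scheduling. The theorem concerns a single-hop wireless network with i.i.d. channel states and i.i.d. arrivals, where the arrivals have finite second moments and rates interior to the capacity region. It states that a greedy rule with parameter $V$ has average power within $O(1/V)$ of the minimum and average backlog $O(V)$. The usual proof first shows that stationary randomized policies can match the rates and power of every stabilizing policy. We replace that step by one telescoping sum of a capped, weighted backlog. The proof keeps the original constants and allows competing policies that know the future. It uses no convex analysis, no limit of policies, and no law of large numbers. Under the same statistical assumptions it extends to multi-hop networks, with no flow characterization of the capacity region.**

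***Index Terms*— Stochastic Optimization, Queueing Analysis, Lyapunov Drift, Weak Duality, Power Allocation**

## I. Introduction

A wireless transmitter can save energy by holding data until its channel improves, at the price of longer queues. Neely [1] showed that a simple rule manages this tradeoff without knowing any statistics. His Energy-Efficient Control Algorithm (EECA) maximizes a backlog-weighted sum of rates minus $V$ times the power spent. For i.i.d. arrivals and channels, with rates interior to the capacity region, the main theorem [1, Theorem 2] bounds the excess average power by $O(1/V)$ and the average backlog by $O(V)$.

The known proofs have two parts. The first is a short drift calculation in the tradition of Tassiulas and Ephremides [3]. The second, which holds most of the work, supplies a stationary randomized policy to compare against. In [1] this takes the capacity theorem of [2], Carathéodory's theorem, a convergent subsequence of empirical policies, and a continuity argument for the minimum power.

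The simplest treatment we know is that of [4], reviewed in [5, Section II]. It avoids Carathéodory's theorem. It still forms the convex set of expectations attainable by stationary policies, places the time averages of an arbitrary policy in that set, and passes to a limit in its closure. It also works with mean rate stability, so a further result such as [6, Theorem 5] is needed to connect it with the stability definition of [1].

In this paper, we remove the second part. Fix a weight for each queue, and follow the weighted backlog of any stabilizing policy, capped at a level $M$. Its increments sum to at most $M$. This observation gives a single inequality (Lemma 1), which yields both the power bound and the backlog bound when inserted in the drift calculation.

Several ingredients come from earlier work. The drift calculation is that of [1]. Huang and Neely [7], [8] express it through the Lagrange dual function, as we do, and [8] is the closest proof to ours. There, the required bound on the dual function is a corollary of a strong duality theorem, proved through stationary policies and Carathéodory's theorem, and a randomized policy with slack is assumed to exist. Balseiro, Lu, and Mirrokni [9, Proposition 1] bound a clairvoyant benchmark directly by weak duality, for finite horizon allocation with hard budgets and no queues. Linear functions of backlog are the standard tool for proving instability (see [10]), and truncation is a familiar device in drift arguments. Our contribution is the capped sum that takes the stability definition straight to the dual bound, and the resulting complete proof.

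Section II illustrates the idea on an example. Section III states and proves the theorem, and Section IV treats multi-hop networks. The Appendix recovers the characterization of minimum power as a consequence.

## II. A Simple Example

Consider the two-queue downlink of [1, Section II]. In each slot the transmitter either idles or spends 1 Watt on one link. The arrival rates are $(8/9,\,5/9)$, and the available transmission rates are as follows.

| Rates of links 1 and 2 | (3,2) | (2,1) | (2,2) | (3,1) | (2,3) |
|---|---|---|---|---|---|
| Probability | 3/9 | 2/9 | 1/9 | 2/9 | 1/9 |

Suppose we pay the transmitter $1/3$ per unit of service on link 1 and $1/2$ per unit on link 2, and charge it 1 per Watt. Its best profit in a slot is $1/2$ in the last state and zero in the others. No policy can therefore average more than $1/18$ in profit, even if it knows the future.

A stabilizing policy must serve its arrivals, so its average revenue is at least $8/27+5/18$. Its average power is thus at least

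$$\frac{8}{27}+\frac{5}{18}-\frac{1}{18}=\frac{14}{27}.$$

This agrees with the minimum of 0.518 Watts reported in [1]. Lemma 1 makes the argument rigorous for every choice of prices. EECA can be viewed as a profit maximizer whose prices are proportional to its own backlogs, so the lemma applies to whichever prices it happens to use.

## III. Single Hop Networks

We use the model of [1]. There are $N$ nodes and $L$ links, and $\Omega_n$ is the set of links leaving node $n$. In slot $t$, the channel state $\vec S(t)$ takes one of finitely many values, with probabilities $\pi_{\vec S}$. A power vector $\vec P(t)$ is chosen from a compact set $\Pi\subset\mathbb R_+^L$, in which no node spends more than $P_{peak}$. The rate function $\vec\mu(\vec P,\vec S)$ is non-negative and continuous in $\vec P$. Backlogs obey

$$\vec U(t+1)=\max[\vec U(t)-\vec\mu(\vec P(t),\vec S(t)),0]+\vec A(t). \tag{1}$$

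The pairs $(\vec A(t),\vec S(t))$ are i.i.d. over slots and independent of $\vec U(0)$. The arrivals are non-negative with mean $\vec\lambda$, and both $\vec A(t)$ and $\vec U(0)$ have finite second moments.

A *policy* is any sequence of random vectors $\vec P(t)\in\Pi$. In particular, it may depend on future events. We write

$$p(t)\triangleq\vec 1\cdot\vec P(t),\qquad \overline p(t)\triangleq\frac1t\sum_{\tau=0}^{t-1}\mathbb E\{p(\tau)\}.$$

### A. Minimum Power for Stability

*Definition 1:* A non-negative process $U(t)$ is *stable* if its overflow function

$$g(M)\triangleq\limsup_{t\to\infty}\frac1t\sum_{\tau=0}^{t}Pr[U(\tau)>M]$$

tends to zero as $M\to\infty$. A policy *stabilizes* the network if every $U_l(t)$ is stable.

The *capacity region* $\Lambda$ is the closure of the set of vectors $\vec r$ for which some policy stabilizes some stationary arrival process of mean $\vec r$.

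There are two natural benchmarks for power. The first, $P_{min}$, is the infimum of $\liminf_{t\to\infty}\overline p(t)$ over all policies that stabilize the given arrivals. The second, $P_{av}^*$, is the value of the following problem from [1]. Its variables are vectors $\vec P_k^{\vec S}\in\Pi$ and weights $\alpha_k^{\vec S}\ge0$, with $\sum_k\alpha_k^{\vec S}=1$ for each $\vec S$:

$$\begin{array}{ll}\text{Minimize:}&P_{av}=\sum_{\vec S}\pi_{\vec S}\sum_k\alpha_k^{\vec S}\,\vec 1\cdot\vec P_k^{\vec S}\\[3pt] \text{Subject to:}&\vec\mu_{av}=\sum_{\vec S}\pi_{\vec S}\sum_k\alpha_k^{\vec S}\,\vec\mu(\vec P_k^{\vec S},\vec S)\ \ge\ \vec\lambda .\end{array} \tag{2}$$

An infimum over an empty set is $+\infty$.

*Theorem 1:* (Minimum Power [1]) In the above model, if $\vec\lambda\in\Lambda$, then (2) has an optimal solution with at most $L+2$ power vectors per channel state, and $P_{min}\ge P_{av}^*$. If $\vec\lambda$ is interior to $\Lambda$, then $P_{min}=P_{av}^*$.

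We do not use Theorem 1 in the analysis, because we compare EECA with both benchmarks directly. It is proved afterwards, in the Appendix.

### B. The Control Algorithm

*EECA [1]:* Fix $V>0$. In slot $t$, choose $\vec P(t)\in\Pi$ to maximize

$$2\vec U(t)\cdot\vec\mu(\vec P,\vec S(t))-V\,\vec 1\cdot\vec P. \tag{3}$$

Ties are broken by any measurable rule that does not look at future slots. The constants of [1] are

$$A_{max}^2\triangleq\max_n\sum_{l\in\Omega_n}\mathbb E\{A_l^2\},\qquad \mu_{max}^{out}\triangleq\max_{n,\vec S,\vec P\in\Pi}\sum_{l\in\Omega_n}\mu_l(\vec P,\vec S),\qquad B\triangleq A_{max}^2+(\mu_{max}^{out})^2 .$$

Let $\epsilon_{max}$ be the largest $\epsilon$ such that $\vec\lambda+\epsilon\vec 1\in\Lambda$.

*Theorem 2:* (Power–Backlog Tradeoff [1]) In the above model, if $\vec\lambda$ is interior to $\Lambda$, then EECA stabilizes the network for every $V>0$, and

$$\limsup_{t\to\infty}\frac1t\sum_{\tau=0}^{t-1}\sum_l\mathbb E\{U_l(\tau)\}\le\frac{BN+VNP_{peak}}{2\epsilon_{max}}, \tag{4}$$

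$$\limsup_{t\to\infty}\overline p(t)\le\min[P_{av}^*,P_{min}]+\frac{BN}{V}. \tag{5}$$

### C. Performance Analysis

For a fixed vector $\vec u\ge0$, define the best profit in a slot and its mean:

$$H(\vec u,\vec S)\triangleq\max_{\vec P\in\Pi}\left[2\vec u\cdot\vec\mu(\vec P,\vec S)-V\,\vec 1\cdot\vec P\right],\qquad h(\vec u)\triangleq\sum_{\vec S}\pi_{\vec S}H(\vec u,\vec S). \tag{6}$$

The first lemma concerns an arbitrary stabilizing policy.

*Lemma 1:* (Capped Backlog) If a policy stabilizes a stationary arrival process of mean $\vec r$, then for all $\vec u\ge0$ and $V\ge0$,

$$2\vec u\cdot\vec r-h(\vec u)\le V\liminf_{t\to\infty}\overline p(t). \tag{7}$$

*Proof:* Under this policy, let $W(t)=2\vec u\cdot\vec U(t)$, $a(t)=2\vec u\cdot\vec A(t)$, and $b(t)=2\vec u\cdot\vec\mu(\vec P(t),\vec S(t))$. By (1) and (6),

$$W(t+1)-W(t)\ge a(t)-b(t),\qquad 0\le b(t)\le H(\vec u,\vec S(t))+Vp(t). \tag{8}$$

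For any $M,K>0$, we claim that

$$\min[W(t+1),M]-\min[W(t),M]\ \ge\ \min[a(t),K]-b(t)-K\,1_{\{W(t+1)>M\}}. \tag{9}$$

If $W(t+1)\le M$, the left side is at least $W(t+1)-W(t)$, and (8) applies. Otherwise the left side is non-negative and the right side is non-positive.

Sum (9) over the first $t$ slots. The left side telescopes to at most $M$. Bounding $b$ by (8), taking expectations, and dividing by $t$ gives

$$V\overline p(t)\ \ge\ \mathbb E\{\min[a(0),K]\}-h(\vec u)-\frac Mt-\frac Kt\sum_{\tau=1}^{t}Pr[W(\tau)>M].$$

The process $W$ is stable, since $W(\tau)>M$ forces some $U_l(\tau)$ to exceed $M/(1+2\sum_j u_j)$. Thus the last two terms vanish when we let $t\to\infty$ and then $M\to\infty$. Finally, $\mathbb E\{\min[a(0),K]\}$ increases to $2\vec u\cdot\vec r$ as $K\to\infty$. □

The second lemma is the standard drift bound, written in terms of the dual function

$$d(\vec u)\triangleq2\vec u\cdot\vec\lambda-h(\vec u).$$

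*Lemma 2:* Under EECA, for every $t\ge1$,

$$V\overline p(t)\le BN+\frac{\mathbb E\{\|\vec U(0)\|^2\}}{t}+\frac1t\sum_{\tau=0}^{t-1}\mathbb E\{d(\vec U(\tau))\}. \tag{10}$$

*Proof:* For non-negative scalars, $(\max[U-\mu,0]+A)^2\le(U-\mu)^2+2UA+A^2$. Sum this over links, and recall that EECA attains the maximum in (6) for $\vec u=\vec U(\tau)$. Writing $\vec\mu(\tau)$ for its rate vector, we obtain

$$\|\vec U(\tau+1)\|^2-\|\vec U(\tau)\|^2+Vp(\tau)\le\|\vec A(\tau)\|^2+\|\vec\mu(\tau)\|^2+2\vec U(\tau)\cdot\vec A(\tau)-H(\vec U(\tau),\vec S(\tau)). \tag{11}$$

All terms have finite means, by the second moment assumptions. Grouping links by transmitter shows that the first two terms on the right have total mean at most $BN$. The last two have total mean $\mathbb E\{d(\vec U(\tau))\}$, because $(\vec A(\tau),\vec S(\tau))$ is independent of $\vec U(\tau)$. Averaging over $\tau<t$ gives (10). □

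*Proof:* (Theorem 2) We bound the deterministic function $d$ in two ways. Both bounds hold for every $\vec u\ge0$, so they can be evaluated at the random backlogs in (10).

*Power.* Lemma 1 with $\vec r=\vec\lambda$ gives $d(\vec u)\le VP_{min}$. Also, a maximum is at least an average, so every feasible point of (2) satisfies $h(\vec u)\ge2\vec u\cdot\vec\mu_{av}-VP_{av}\ge2\vec u\cdot\vec\lambda-VP_{av}$. Hence

$$d(\vec u)\le V\min[P_{av}^*,P_{min}]. \tag{12}$$

Inserting (12) in (10) proves (5).

*Backlog.* No policy spends more than $NP_{peak}$ in a slot. Lemma 1 therefore gives $2\vec u\cdot\vec r-h(\vec u)\le VNP_{peak}$ for every stabilizable $\vec r$, and by continuity for every $\vec r\in\Lambda$. Taking $\vec r=\vec\lambda+\epsilon_{max}\vec 1$ yields

$$d(\vec u)\le VNP_{peak}-2\epsilon_{max}\sum_l u_l. \tag{13}$$

Inserting (13) in (10), and using $\overline p(t)\ge0$ and $\epsilon_{max}>0$, proves (4). Stability follows from (4) and Markov's inequality, $Pr[U_l(\tau)>M]\le\mathbb E\{U_l(\tau)\}/M$. □

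*Remark:* Continuity of $\vec\mu$ served only to make the rates bounded and the maximum in (6) attained, so upper semi-continuity is enough for Theorem 2. The definition of $\Lambda$ may also admit ergodic inputs that do not start in steady state. In Lemma 1, the term $\mathbb E\{\min[a(0),K]\}$ is then replaced by a time average that converges to its steady state value.

## IV. Multi-Hop Networks

The multi-hop result [1, Theorem 4] is derived there from a multi-commodity flow description of $\Lambda$ [11]. The argument above needs no such description.

Each node $n$ now keeps a backlog $U_n^c(t)$, with exogenous arrivals $A_n^c(t)$, for every destination $c\ne n$. We set $U_c^c=0$ and keep the statistical assumptions of Section III. Link $l$ runs from $tran(l)$ to $rec(l)$, and $\Theta_n$ is the set of links entering node $n$.

A policy chooses $\vec P(t)$ and offers rates $\mu_l^c(t)\ge0$ with $\sum_c\mu_l^c(t)\le\mu_l(\vec P(t),\vec S(t))$. The amounts actually moved are $x_l^c(t)\in[0,\mu_l^c(t)]$, and each queue sends the smaller of its backlog and its total offered rate. Suppressing $t$ on the right, for $n\neq c$ we have

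$$U_n^c(t+1)=U_n^c-\sum_{l\in\Omega_n}x_l^c+\sum_{l\in\Theta_n}x_l^c+A_n^c\ \le\ \max\Big[U_n^c-\sum_{l\in\Omega_n}\mu_l^c,\,0\Big]+\sum_{l\in\Theta_n}\mu_l^c+A_n^c. \tag{14}$$

The cost of a slot is $F(\vec P)=\sum_nf_n(\sum_{l\in\Omega_n}P_l)$, where each $f_n$ is non-negative, non-decreasing, and continuous. Define $\Lambda$ and $\epsilon_{max}$ as before, with vectors indexed by the pairs $n\ne c$. Define $f^*$ in the same way as $P_{min}$, with cost in place of power.

For $\vec u\ge0$, with the convention $u_c^c=0$, let

$$w_l(\vec u)\triangleq\max_c\max\big[u_{tran(l)}^c-u_{rec(l)}^c,\,0\big],\qquad H(\vec u,\vec S)\triangleq\max_{\vec P\in\Pi}\Big[2\sum_lw_l(\vec u)\mu_l(\vec P,\vec S)-VF(\vec P)\Big].$$

*Multi-hop EECA [1]* chooses a power vector attaining $H(\vec U(t),\vec S(t))$. On each link with $w_l(\vec U(t))>0$, it offers the full rate to a commodity attaining $w_l(\vec U(t))$. It offers nothing on the other links.

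Define $\mu_{max}^{in}$ like $\mu_{max}^{out}$, with $\Theta_n$ in place of $\Omega_n$, and put

$$A_{max}^2\triangleq\max_n\sum_c\mathbb E\{(A_n^c)^2\},\qquad D\triangleq(A_{max}+\mu_{max}^{in})^2+(\mu_{max}^{out})^2 .$$

*Theorem 3:* In this model, if $\vec\lambda$ is interior to $\Lambda$, then multi-hop EECA stabilizes the network for every $V>0$. In the sense of (4) and (5), its average total backlog is at most $[DN+V\sum_nf_n(P_{peak})]/(2\epsilon_{max})$, and its average cost is at most $f^*+DN/V$.

*Proof:* Let $p(t)=F(\vec P(t))$, and define $h$ and $d$ from the new $H$. For any numbers $y_l^c$, collecting terms by link gives

$$\sum_{n,c}u_n^c\Big(\sum_{l\in\Omega_n}y_l^c-\sum_{l\in\Theta_n}y_l^c\Big)=\sum_{l,c}y_l^c\big(u_{tran(l)}^c-u_{rec(l)}^c\big). \tag{15}$$

For an arbitrary policy, use the equality in (14) and take $y=x$ in (15). This shows that (8) holds with $b(t)=2\sum_lw_l(\vec u)\mu_l(\vec P(t),\vec S(t))$. The proof of Lemma 1 used the dynamics only through (8), so the lemma holds here.

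For multi-hop EECA, square the inequality in (14), and take $\vec u=\vec U(\tau)$ and $y_l^c=\mu_l^c(\tau)$ in (15). The right side of (15) is then $\sum_lw_l(\vec U(\tau))\mu_l(\vec P(\tau),\vec S(\tau))$. This gives (11), with the first two terms on its right replaced by

$$\sum_{n\ne c}\Big[\Big(A_n^c+\sum_{l\in\Theta_n}\mu_l^c\Big)^2+\Big(\sum_{l\in\Omega_n}\mu_l^c\Big)^2\Big].$$

By Minkowski's inequality, each node contributes at most $D$ to the mean of this sum. Thus Lemma 2 holds with $D$ in place of $B$.

As before, Lemma 1 gives $d(\vec u)\le Vf^*$ and $d(\vec u)\le V\sum_nf_n(P_{peak})-2\epsilon_{max}\sum_{n,c}u_n^c$. Inserting these in (10) gives the two bounds, and Markov's inequality gives stability. □

## V. Conclusions

For i.i.d. arrivals and channels, the guarantees of EECA follow from two telescoping sums. The capped backlog of a competitor bounds the dual function, and the squared backlog of EECA converts that bound into power and congestion estimates. A description of the optimal policies, or of the shape of the capacity region, is not needed in either the single-hop or the multi-hop case.

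## Appendix — Minimum Power for Stability

Here we deduce Theorem 1. This is the only place where convexity is used. We need two standard facts [12]:

- Every point in the convex hull of a subset of $\mathbb R^m$ is a convex combination of at most $m+1$ points of that subset (Carathéodory's theorem).
- A compact convex set and a disjoint closed convex set in $\mathbb R^m$, both nonempty, are strictly separated by a linear function.

Define

$$\mathcal R\triangleq\sum_{\vec S}\pi_{\vec S}\,\mathrm{conv}\{(\vec\mu(\vec P,\vec S),\,\vec 1\cdot\vec P):\vec P\in\Pi\}.$$

By the first fact, $\mathcal R$ is the set of pairs $(\vec\mu_{av},P_{av})$ obtained in (2) from $L+2$ vectors per state, with the rate constraint ignored. It is convex, and it is compact as a continuous image of a compact set.

Call a number $q$ a *dual bound* if $d(\vec u)\le Vq$ for all $\vec u\ge0$ and $V\ge0$, where $d$ depends on $V$ through (6). We claim that $\mathcal R$ then meets the set $\{(\vec x,y):\vec x\ge\vec\lambda,\ y\le q\}$.

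If not, some function $2\vec u\cdot\vec x-Vy$ has a maximum on $\mathcal R$ strictly below its infimum on this set. The infimum is then finite, which forces $\vec u\ge0$ and $V\ge0$, and it equals $2\vec u\cdot\vec\lambda-Vq$. The maximum equals $h(\vec u)$. Hence $d(\vec u)>Vq$, a contradiction.

Now let $\vec\lambda\in\Lambda$. Lemma 1 and continuity show that $NP_{peak}$ is a dual bound, so (2) is feasible. The argument for (12), which is also valid for $V=0$, shows that $P_{av}^*$ is a dual bound. The optimum is therefore attained with $L+2$ vectors per state. If $P_{min}$ is finite, it is a dual bound by Lemma 1, so $P_{av}^*\le P_{min}$. For interior $\vec\lambda$, Theorem 2 gives $P_{min}\le P_{av}^*+BN/V$ for every $V>0$, and equality follows. □

*Remark:* We measure power in expectation, as Theorem 2 does. The sample path form of the lower bound [1, eq. (33)] requires more than Definition 1. Take one link with $\mu=P\in\{0,1\}$, $U(0)=0$, and $A(t)=1/2$, so that $P_{av}^*=1/2$. Let $t_k=(k!)^2$. Transmit whenever $U(t)\ge1$, except that for each $k$, independently with probability $1/k$, the link idles during $[t_k,kt_k)$. Then $Pr[U(t)>1]\le1/k$ on $[t_k,t_{k+1})$, so the queue is stable. Yet infinitely many idle periods occur almost surely, and the empirical average power has $\liminf$ zero.
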